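# CONVERGENCE RATES FOR THE RECORD OF SIMULATED ANNEALING AT SINGULAR MINIMA

Claude

*Autonomous unpublished manuscript*

We determine the distribution of the lowest value met by a simulated annealing algorithm on $\mathbb R^d$ during its first $n$ steps, with no nondegeneracy assumption on the minima. For an analytic potential and a gain of order $n^{-\alpha}$, this record is $n^{-\vartheta(\alpha)+o(1)}$, where $\vartheta$ is a piecewise affine function given by the planar sections of the sublevel sets. This function may have arbitrarily many plateaus, on which we obtain Weibull limit laws. The best iterate and the current iterate may converge to different minimizers.

**1. Introduction.** Let $V\colon\mathbb R^d\to\mathbb R$ be a potential, normalized by $\min V=0$. A classical way of searching for its global minima is the simulated annealing algorithm

$$Z_{n+1}=Z_n-\gamma_n\nabla V(Z_n)+\sigma_n\xi_{n+1},\tag{1.1}$$

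where $(\xi_n)$ is a Gaussian noise and $v(n)=\gamma_n/\sigma_n^2$ grows at most logarithmically (Gelfand and Mitter [8]). A user who can evaluate $V$ will keep the best point visited. We study the *record*

$$M_n=\min_{1\le k\le n}V(Z_k)$$

for gains $\gamma_n$ of order $n^{-\alpha}$, $0<\alpha<1$.

1.1. *The current value and the record.* Pelletier [18] proved that, if $g(a)=\int e^{-aV(x)}dx$ varies regularly with exponent $-\eta$, then $4v(n)V(Z_n)$ converges weakly to a Gamma distribution with shape $\eta$. However degenerate the minima are, this limit depends on them through a single number, which measures the volume of the sets $A_\varepsilon=\{V\le\varepsilon\}$. Tail estimates for the current value are given in [16] and [21]. For analytic potentials, $\eta$ is the learning coefficient of [24], and Wang and Zhu [23] have recently shown that its local versions decide which component of $\operatorname{Argmin}V$ the current iterate occupies.

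Does $\eta$ also govern the record? For independent samples it does: their minimum is of order $n^{-1/\eta+o(1)}$ and is asymptotically Weibull with shape $\eta$ (see [4] for random search). Exponential laws governed by volume are also known for the hitting times of shrinking balls by stationary chains with a fixed step [6], [7]. Kontoyiannis and Meyn [12] use the best state of Langevin diffusions to reach a fixed region of attraction. These results do not apply to (1.1), where the step, the temperature and the target vanish together, and where the target may be very far from a ball.

The visits of (1.1) to $A_\varepsilon$ come in clusters. Aldous's clumping heuristic [1] suggests counting clusters by a capacity, and the effect of the sampling rate on extremes is familiar for Gaussian processes [19]. We first prove that the law of $M_n$ is given by the capacities of $A_\varepsilon$ for Gaussian random walks. The error is polynomially small and does not depend on the shape of the target.

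1.2. *Singular minima.* Our main purpose is to evaluate these capacities when $V$ is analytic. Up to logarithmic factors, the capacity of $A_\varepsilon$ for steps of variance $s$ is

$$\int\min\{s,\operatorname{area}(A_\varepsilon\cap P)\}\,dP,$$

the integral being taken over the two-dimensional planes $P$ parallel to two coordinate axes.

It follows that the exponent of the record is a piecewise affine function of $\alpha$. It starts at $1/\eta$ and may then go through any number of transitions, already in dimension 3. Even while it equals $1/\eta$, only a fraction of the volume of $A_\varepsilon$ need contribute. For $r$ hypersurfaces of minima crossing normally, this fraction is the probability that the two longest pieces of a unit stick, broken at random into $r$ pieces, have total length greater than $\alpha$.

**2. Main results.** We write $|A|$ for Lebesgue measure in the relevant dimension, $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$.

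2.1. *General potentials.* We make the following assumptions.

(A1) Assumptions about the potential. $V$ is of class $C^2$ with bounded second derivatives, $\min V=0$, and both $V(z)$ and $\|\nabla V(z)\|$ tend to infinity with $\|z\|$.

(A2) Assumptions about the noise. The $\xi_n$ are independent with law $\mathscr N(0,I)$, and $Z_0$ is deterministic.

(A3) Assumptions about the gains. $\gamma_n=\gamma_0(n+1)^{-\alpha}$ with $\gamma_0>0$ and $0<\alpha<1$, and $s_n:=\sigma_n^2=\gamma_n/v(n)$. The function $v$ is positive, concave and slowly varying on $[0,\infty)$, and increases to infinity. For large $n$,

$$v(n)\le c_*\ln n,\qquad\text{where } c_*\Lambda<\min(\alpha,1-\alpha).$$

Here $\Lambda=\limsup_{a\to\infty}a^{-1}\ln^+\mathscr P(a)$, and $\mathscr P(a)$ is the best constant in the inequality $\operatorname{Var}_\pi f\le\mathscr P(a)\int\|\nabla f\|^2d\pi$ for the probability $\pi\propto e^{-2aV}$.

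COMMENTS ON THE ASSUMPTIONS. (a) $\Lambda$ is the usual critical constant of annealing, and it is finite [10], [11]. For $\alpha>1/2$, the bound on $v$ is that of [18]. For $\alpha<1/2$ we do not claim that it is optimal, and we do not treat $\alpha=1$.

(b) By (A1), $\|\nabla V\|^2\lesssim V$, so that $\sqrt V$ is Lipschitz. Hence $|A_\varepsilon|\gtrsim\varepsilon^{d/2}$ and $g(a)\gtrsim a^{-d/2}$. Following the gradient flow shows that $V$ grows at least linearly, so $g$ is finite. We set $g_n=g(2v(n))$ and denote by $\pi_n$ the probability with density $e^{-2v(n)V}/g_n$.

Consider a random walk with steps $\mathscr N(0,sI)$ which survives each step with probability $e^{-s}$. For a bounded Borel set $A$, define

$$C_s(A)=\int_A P_x(\text{the walk never returns to }A)\,dx,\qquad \lambda_n(A)=\sum_{k=1}^n\frac{C_{s_k}(A)}{g_k}.$$

THEOREM 1 (Law of the record). *Assume* (A1)–(A3). *There exist $\chi,\delta>0$ such that, uniformly over Borel sets $A\subset A_{n^{-\chi}}$,*

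$$P(Z_k\notin A\text{ for }1\le k\le n)=e^{-\lambda_n(A)}+O(n^{-\delta}).\tag{2.1}$$

*Moreover, $P(M_n>\varepsilon)=e^{-\lambda_n(A_\varepsilon)}+O(n^{-\delta})$ uniformly in $\varepsilon\ge0$.*

Suppose that $g$ varies regularly with exponent $-\eta<0$. By Karamata's Tauberian theorem [5], $|A_\varepsilon|$ varies regularly at $0$ with exponent $\eta$. Let $b_n$ satisfy $n|A_{b_n}|\sim g_n$. Then $b_n=n^{-1/\eta+o(1)}$ is the scale of the least value of $V$ among $n$ independent draws from $\pi_n$.

COROLLARY 2 (Large gains). *If, in addition to* (A1)–(A3), *$g$ varies regularly with exponent $-\eta<0$ and $\alpha<2/d$, then $P(M_n>xb_n)\to\exp(-x^\eta)$ for all $x>0$.*

REMARK. We always have $\lambda_n(A)\le n|A|/g_n$. Thus, up to the error in Theorem 1, $n$ steps of annealing never give a better record than $O(n\ln^{d/2}n)$ uniform draws from a fixed large ball.

2.2. *Analytic potentials.* Corollary 2 covers every $\alpha$ when $d\le2$. We now add the following assumption.

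(A4) $d\ge3$, and $V$ is real analytic on a neighborhood of $\operatorname{Argmin}V$.

Then $g$ varies regularly with a rational exponent $-\eta<0$ (see Section 3.6.1).

Let $\mathscr I$ be the family of subsets of $\{1,\dots,d\}$ with $d-2$ elements, and let $\mathrm{pr}_I$ be the projection on the coordinates in $I$. For $I\in\mathscr I$, we call the fibers of $\mathrm{pr}_I$ *coordinate planes*. We put $A^{I,y}=A\cap\mathrm{pr}_I^{-1}(y)$ and

$$F_s(A)=\sum_{I\in\mathscr I}\int_{\mathbb R^{d-2}}\min\{s,|A^{I,y}|\}\,dy.$$

THEOREM 3 (Almost sure rate). *Assume* (A1) *and* (A4). *For each $\alpha\in(0,1)$, there is a unique $\vartheta=\vartheta(\alpha)>0$ such that*

$$F_{n^{-\alpha}}(A_{n^{-\vartheta}})=n^{-1+o(1)}.$$

*The function $\vartheta$ is continuous, nonincreasing and piecewise affine, with finitely many pieces and rational coefficients. It equals $1/\eta$ on $(0,2/d]$. Under* (A2) *and* (A3),

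$$\frac{\ln M_n}{\ln n}\to-\vartheta(\alpha)\qquad\text{a.s.}$$

THEOREM 4 (Weibull laws). *Assume* (A1)–(A4), *with $\alpha$ outside a finite set that depends only on $V$.*

(i) *If $\vartheta$ is constant near $\alpha$, there exist $\kappa>0$ and an integer $m\ge0$, depending only on $V$ and $\alpha$, such that*

$$P\Big(\big[n(\ln n)^m/g_n\big]^{\vartheta(\alpha)}M_n>x\Big)\to\exp\big(-\kappa x^{1/\vartheta(\alpha)}\big),\qquad x>0.$$

(ii) *Consider the points of $A_\varepsilon$ lying on some coordinate plane that cuts $A_\varepsilon$ in area at most $\varepsilon^{\alpha\eta}$. Their share of the volume of $A_\varepsilon$ has a limit $\Theta(\alpha)$ as $\varepsilon\to0$, and*

$$P(M_n>xb_n)\to\exp(-\Theta(\alpha)x^\eta),\qquad x>0.\tag{2.2}$$

Thus $\Theta(\alpha)$ plays the role of the extremal index of [13].

For $w\in[0,\infty)^d$, let $\Sigma(w)$ be the sum of its coordinates and $\Sigma'(w)$ the sum of the $d-2$ smallest ones.

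THEOREM 5 (Explicit cases). *Assume* (A1)–(A4).

(i) *Suppose that $\operatorname{Argmin}V$ is finite and that, near each minimizer $z$, $V(z+x)\asymp\sum_{\nu\in S_z}|x^\nu|$ for a finite set $S_z$ of multi-indices. Let $\mathscr W_z=\{w\ge0:\langle\nu,w\rangle\ge1\text{ for all }\nu\in S_z\}$. Then*

$$\vartheta(\alpha)=\max_z\max_{w\in\mathscr W_z}\min\Big\{\frac1{\Sigma(w)},\frac{1-\alpha}{\Sigma'(w)}\Big\}.$$

(ii) *Suppose that $d=3$ and $\operatorname{Argmin}V=\{z_1,z_2\}$, with*

$$V(z_1+x)=x_1^4+x_2^4+x_3^4,\qquad V(z_2+x)=x_1^2+x_2^2+x_3^8$$

*for small $x$. If $\alpha>7/9$, then $Z_n\to z_1$ in probability, whereas the best of $Z_1,\dots,Z_n$ converges almost surely to $z_2$.*

(iii) *Suppose that near each minimizer there are analytic coordinates in which $V=(y_1\cdots y_k)^2$, and let $r\ge2$ be the largest $k$ that occurs. Cut $[0,1]$ at $r-1$ independent uniform points, and let $D$ be the total length of the two longest pieces. Then* (2.2) *holds for every $\alpha\in(0,1)$, with $\eta=1/2$ and $\Theta(\alpha)=P(D>\alpha)$.*

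REMARKS. (a) In (ii), $\vartheta(\alpha)$ is successively $4/3$, $4(1-\alpha)$, $8/9$ and $8(1-\alpha)$, with transitions at $2/3$, $7/9$ and $8/9$. More generally, take $J$ minima of the form $x_1^{p_j}+x_2^{p_j}+x_3^{q_j}$, with $p_j=2^{J+1-j}$ and $q_j=2^{J-1+j}$. Then $\vartheta(\alpha)=\max_j\min\{1/\eta_j,(1-\alpha)q_j\}$, where $\eta_j=2/p_j+1/q_j$. Since $\eta_j$ and $q_j$ both increase, there are $J$ plateaus.

(b) In (iii) with $r=3$, $\Theta(\alpha)=1-(3\alpha-2)_+^2$.

(c) Where $\vartheta$ is strictly decreasing, we obtain the exponent and the implicit law of Theorem 1. Whether a Weibull limit holds there too is left open.

**3. Proofs.** Section 3.1 collects the properties of $C_s$ and states two propositions, which are established in Sections 3.2 and 3.3. The results of Section 2 are then proved in order in Sections 3.4–3.8.

3.1. *Preliminary results.*

3.1.1. *Capacities.* Let $T_t$ be convolution with $\mathscr N(0,tI)$, and let $G_s=\sum_{j\ge0}e^{-js}T_{js}$. Let $h_A(x)$ be the probability that the killed walk started at $x$ visits $A$, time $0$ included. The function $\mu_A=(I-e^{-s}T_s)h_A$ vanishes outside $A$, and on $A$ it is the probability of no return. Hence $h_A=G_s\mu_A$ and

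$$C_s(A)=\int\mu_A=(1-e^{-s})\int h_A.$$

So $C_s$ is increasing and countably subadditive, and

$$(1-e^{-s})|A|\le C_s(A)\le|A|.\tag{3.1}$$

By the Cauchy–Schwarz inequality, $C_s(A)$ is the minimum of $\langle f,(I-e^{-s}T_s)f\rangle$ over $f\in L^2$ with $f\ge1$ on $A$. This form has Fourier multiplier $1-e^{-s(1+\|\omega\|^2/2)}$, which is increasing and concave in $s$. Therefore

$$C_s(A)\le C_{s'}(A)\le(s'/s)C_s(A)\qquad(s\le s').\tag{3.2}$$

The form is at most $s\int(f^2+\|\nabla f\|^2/2)$. For a cube $Q$ of bounded side $r$, a cutoff function thus gives

$$C_s(Q)\lesssim sr^{d-2}.\tag{3.3}$$

If $f\ge0$ vanishes outside $A$, then

$$\int f=\langle G_sf,\mu_A\rangle\le C_s(A)\sup G_sf.\tag{3.4}$$

Let $0\le f\le1$ and $s\le1/2$. Since $T_tf\le\min\{1,t^{-d/2}\int f\}\le t^{-pd/2}(\int f)^p$ for $0<p\le1$, summation gives

$$G_sf\le1+O\big(s^{-1}(\textstyle\int f)^p\big)\qquad\text{if also }p<2/d.\tag{3.5}$$

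In the same way,

$$G_sf\le1+O\big((b/s)\ln(1/s)\big)\qquad\text{if }T_tf\le b/t\text{ for all }t>0.\tag{3.6}$$

Since $\sum_{k\le n}s_k\sim ns_n/(1-\alpha)$, (3.2) yields

$$nC_{s_n}(A)\lesssim\lambda_n(A)\lesssim nC_{s_n}(A)/g_n,\qquad 1\lesssim1/g_n\lesssim\ln^{d/2}n.\tag{3.7}$$

For the same reason, the terms $k\le\beta n$ contribute $O(\beta^{1-\alpha})\,nC_{s_n}(A)/g_n$ to $\lambda_n(A)$ as $n\to\infty$. If $g$ varies regularly, then $g_n$ varies slowly. In that case, for sets $A$ depending on $n$,

$$\lambda_n(A)\sim nC_{s_n}(A)/g_n\quad\text{if }C_{s_{\lceil\beta n\rceil}}(A)\sim C_{s_n}(A)\text{ for all }\beta\in(0,1).\tag{3.8}$$

3.1.2. *Volume swept by a walk.* The link between capacity and swept volume is classical [20]. We need a form of it that is uniform in the set and allows unequal steps.

PROPOSITION 6. *Let $0<s\le1/2$, $0\le\beta\le1/2$ and $1\le m\le1/s$. Let $(S_j)$ be a walk with independent steps $\mathscr N(0,t_jI)$, where $(1-\beta)s\le t_j\le s$. For a bounded Borel set $A$, put $\kappa=C_s(A)/s$ and*

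$$W=\int P(x+S_j\in A\text{ for some }1\le j\le m)\,dx.$$

*Then $|W-mC_s(A)|\lesssim\kappa(s+\beta+\kappa^{1/d})$, with a constant depending only on $d$.*

3.1.3. *Capacity and planar sections.* Lower bounds for capacities through projections are a standard theme (cf. [17]). The upper bound below is in the spirit of the boxing inequality [9] and of Vitushkin's variations [25].

PROPOSITION 7. *Let $d\ge3$ and $s\le1/2$. All sets are contained in a fixed cube.*

(i) *For every Borel set $A$, $C_s(A)\gtrsim F_s(A)/\ln(1/s)$.*

(ii) *If each point of $A$ lies on a coordinate plane that cuts $A$ in area at most $t$, then $|A|\le[1+O((t/s)\ln(1/s))]\,C_s(A)$.*

(iii) *If $B$ is open and every section $B^{I,y}$ has at most $N$ connected components, then $C_s(B)\lesssim Ns\sum_{I\in\mathscr I}|\mathrm{pr}_IB|$.*

3.2. *Proof of Proposition 6.* Put $u_m=1_A$ and $u_j=1_A+1_{A^c}T_{t_{j+1}}u_{j+1}$ for $1\le j<m$. The functions $\nu_m=u_m$ and $\nu_j=u_j-T_{t_{j+1}}u_{j+1}$ are nonnegative and vanish outside $A$. Moreover,

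$$\int u_j\le\int u_1=W=\sum_i\int\nu_i.$$

*Step 1 (Energy).* Let $\mathscr D(f)=\langle f,(I-T_s)f\rangle$. Since $u_j=1$ on $A$,

$$2\int\nu_j=2\langle u_j,\nu_j\rangle\ge\|u_j\|_2^2-\|u_j-\nu_j\|_2^2.$$

Summing and using $2t_j\ge s$, we get

$$2W\ge\sum_{j=2}^m\langle u_j,(I-T_{2t_j})u_j\rangle\ge\sum_{j=2}^m\mathscr D(u_j).$$

*Step 2 (Duality).* Write $h=h_A$ and $C=C_s(A)$. Since $h=1$ on $A$,

$$W=\sum_j\langle h,\nu_j\rangle=\langle h,u_1\rangle+\sum_{j=2}^m\langle h,(I-T_{t_j})u_j\rangle.$$

Comparing Fourier multipliers gives $0\le T_{t_j}-T_s\le\beta(I-T_s)$ and $\mathscr D(h)\le C$. Replacing every $T_{t_j}$ by $T_s$ therefore changes the sum by at most

$$\beta\sum_{j\ge2}\sqrt{C\mathscr D(u_j)}\le\beta\sqrt{2\kappa W}.$$

Next, $(I-T_s)h=e^s\mu_A-(e^s-1)h$ and $\langle\mu_A,u_j\rangle=C$. As $ms\le1$, we obtain

$$|W-mC|\le2s\kappa+3\max_j\langle h,u_j\rangle+\beta\sqrt{2\kappa W}.$$

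The bound $\langle h,u_j\rangle\le\int h\le2\kappa$ shows first that $W\lesssim\kappa$. Then (3.5) with $p=1/d$ gives $\langle h,u_j\rangle=\langle\mu_A,G_su_j\rangle\lesssim\kappa(s+\kappa^{1/d})$. □

3.3. *Proof of Proposition 7.* If $f\ge0$ has integral at most $t$ over every fiber of some $\mathrm{pr}_I$, then $T_rf\le t/(2\pi r)$ for all $r>0$. For (i), apply (3.4) and (3.6) to the function equal to $\min\{1,s/|A^{I,y}|\}$ on $A^{I,y}$ and to $0$ outside $A$, and sum over $I$. For (ii), apply them to $1_A$, which is bounded by a sum of $\binom d2$ functions of the kind just described.

We turn to (iii). Put $k=d-2$ and $b=2^{-k(k+3)}$. Let $Q(x,r)$ be the open cube with center $x$ and half-side $r$, and let

$$\omega(x,r)=\max_{I\in\mathscr I}|\mathrm{pr}_I(B\cap Q(x,r))|.$$

For $x\in B$, this function of $r$ is bounded and equals $(2r)^k$ for small $r$. So there is a largest $r=r(x)\in2^{\mathbb Z}$ with $\omega(x,r)\ge br^k$, and these radii are bounded. Choose $I$ attaining the maximum and put $E=\mathrm{pr}_I(B\cap Q(x,r))$.

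*Step 1 (The cube $Q(x,2r)$ contains many whole components).* Let $E'$ be the open set of $y\in E$ for which some path in $B^{I,y}$ starts in $Q(x,r)$ and leaves $Q(x,2r)$. Before leaving, such a path covers a length at least $r$ along one of the two axes $j\notin I$. Hence, for one of these $j$, the set $U=\mathrm{pr}_{I\cup\{j\}}(B\cap Q(x,2r))$ has measure at least $r|E'|/2$.

The Loomis–Whitney inequality [15] bounds $|U|^k$ by the product of the measures of the $k+1$ projections of $U$ on the coordinate hyperplanes of $\mathbb R^{k+1}$. By maximality of $r$, each factor is less than $b(2r)^k$. Thus

$$|E'|\le2^{k+2}b^{1+1/k}r^k=br^k/2.$$

So $|E\setminus E'|\ge br^k/2$. For each $y\in E\setminus E'$, the cube $Q(x,2r)$ contains a whole component of $B^{I,y}$.

*Step 2 (Covering).* By Vitali's covering lemma, there are countably many disjoint cubes $Q(x_i,2r_i)$, with $r_i=r(x_i)$, such that the cubes $Q(x_i,10r_i)$ cover $B$. Disjoint cubes contain distinct components. Hence the sets $E_i\setminus E_i'$ attached to a given $I$ cover each point of $\mathrm{pr}_IB$ at most $N$ times, and

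$$\sum_ir_i^{d-2}\le\frac{2N}b\sum_I|\mathrm{pr}_IB|.$$

We conclude by (3.3) and subadditivity. □

3.4. *Proof of Theorem 1.* We use the blocking method of extreme value theory [13]. On long blocks the algorithm forgets its starting point, and on short blocks it behaves like a random walk.

3.4.1. *Notation and a priori bounds.* Fix $\rho>0$ with $c_*\Lambda+5\rho\le\min(\alpha,1-\alpha)$, and let $\chi=\rho/(d+2)$. To a large integer $k$ we attach

$$\tau=k^{-\chi},\qquad m=m(k)=\lceil\tau/s_k\rceil,\qquad\ell=\lceil k^{\alpha+c_*\Lambda+2\rho}\rceil.$$

Then $k^{-\rho}=\tau^{d+2}$, $s_k\le k^{-5\rho}$ and $m\le\ell\le2k^{1-3\rho}$. A quantity is *negligible* if it is $O(k^{-N})$ for every $N$. We write $P_k$ and $E_k$ for conditioning on $Z_k=z$, where $V(z)\le\ln^2k$. All estimates are uniform in such $z$.

Let $1\le i\le j$. Concavity gives $v(j)\le v(i)j/i$. Also $\pi_j\ge e^{-2(v(j)-v(i))V}\pi_i$, and $\pi_i(V)$ decreases with $i$. Hence

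$$\frac{s_j}{s_i}\ge\Big(\frac ij\Big)^2,\qquad\Big(1-\frac{g_j}{g_i}\Big)+\|\pi_j-\pi_i\|_{\rm var}\lesssim v(j)-v(i)\le v(i)\frac{j-i}i.\tag{3.9}$$

Since $s_j=o(\gamma_j)$, Taylor's formula and a Gaussian integration give, for $j\ge j_0$,

$$E\big(e^{V(Z_{j+1})}\mid Z_j\big)\le\exp\big(V(Z_j)-\tfrac12\gamma_j\|\nabla V(Z_j)\|^2+O(s_j)\big)\le e^{V(Z_j)}+O(1).$$

The last inequality holds because $\|\nabla V\|\ge1$ outside a compact set. By the inequalities of Jensen and Markov, $E_kV(Z_j)\le2\ln^2k$ for $k\le j\le3k$, and

$$P_k\Big(\max_{k\le j\le3k}V(Z_j)>2\ln^2k\Big)\ \text{ and }\ P\big(V(Z_k)>\ln^2k\big)\ \text{ are negligible.}\tag{3.10}$$

For the second probability, we condition on $Z_{j_0}$ and use that $\sqrt{V(Z_{j_0})}$ is a Lipschitz function of $\xi_1,\dots,\xi_{j_0}$.

3.4.2. *Long blocks.* We show that

$$\|P_k(Z_j\in\cdot)-\pi_j\|_{\rm var}\lesssim k^{-\rho}\qquad(k+\ell<j\le2k).\tag{3.11}$$

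The argument combines the entropy estimate of [3] with a variant of the spectral gap method of [10].

Let $R_i$ be the transition kernel over time $s_i$ of the diffusion $dY=-v(i)\nabla V(Y)dt+dB$. It is reversible with respect to $\pi_i$. Given a Borel function $0\le f\le1$, put $f_j=f$ and $f_i=R_if_{i+1}$ for $i_0:=j-\ell\le i<j$.

*Step 1.* By Girsanov's theorem, the relative entropy of the $i$th step of (1.1) from $y$, with respect to $R_i(y,\cdot)$, is at most

$$\frac{v(i)^2}2\int_0^{s_i}E\|\nabla V(y-tv(i)\nabla V(y)+B_t)-\nabla V(y)\|^2dt\lesssim\gamma_i^2\big(1+\gamma_iv(i)V(y)\big).$$

Under $P_k$, the expected sum of these terms is $O(\ell k^{-2\alpha})=O(k^{-3\rho})$. The chain rule and Pinsker's inequality give

$$|E_kf(Z_j)-E_kf_{i_0}(Z_{i_0})|\lesssim k^{-\rho}.$$

*Step 2.* Put $\Delta_i=v(i+1)-v(i)$. On $\{V\le k^\rho\}$ we have $\pi_i\le e^{2\Delta_ik^\rho}\pi_{i+1}$. Thus

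$$\operatorname{Var}_{\pi_i}f_i\le e^{-s_i/\mathscr P(v(i))}\Big[e^{2\Delta_ik^\rho}\operatorname{Var}_{\pi_{i+1}}f_{i+1}+\pi_i(V>k^\rho)\Big].$$

Summing over $i_0\le i<j$, we have $\sum s_i/\mathscr P(v(i))\ge k^{2\rho-o(1)}$ and $\sum\Delta_i\le k^{-3\rho+o(1)}$. Also $\pi_i(V>k^\rho)\le e^{-k^\rho}g(1)/g_i$. Iteration gives $\operatorname{Var}_{\pi_{i_0}}f_{i_0}\le\exp(-k^\rho/2)$ for large $k$.

The density of $Z_{i_0}$ under $P_k$ is at most $s_{i_0-1}^{-d/2}$. On $\{V\le2\ln^2k\}$, this is at most $e^{O(\ln^3k)}$ times the density of $\pi_{i_0}$. With (3.10), it follows that $E_kf_{i_0}(Z_{i_0})-\pi_{i_0}(f_{i_0})$ is negligible.

Finally, $\pi_i(f_i)=\pi_i(f_{i+1})$, so (3.9) gives $|\pi_{i_0}(f_{i_0})-\pi_j(f)|\lesssim\sum\Delta_i$. This proves (3.11).

3.4.3. *Short blocks.* Here we need a relative error, which we obtain by a change of drift (a comparison of this kind is also used in [23]). Let $k\le j\le2k$, and let $H$ be an event determined by $Z_j,\dots,Z_{j+3m}$. Let $\psi(x)$ be its probability when $Z_j=x$ and the gradient term is deleted from (1.1). We claim that, for every event $H'$ determined by $Z_k,\dots,Z_j$,

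$$P_k(H'\cap H)=(1+O(\tau^{1/4}))\,E_k[1_{H'}\psi(Z_j)]+\text{negligible}.\tag{3.12}$$

By (3.10), we may delete the gradient term during these $3m$ steps whenever $V(Z_i)>2\ln^2k$. Consider the log-likelihood ratio of the resulting chain to the driftless walk. Under either law, it has the form $\sum\langle\beta_i,\xi_{i+1}\rangle\pm\frac12\sum\|\beta_i\|^2$, where the $\beta_i$ are adapted and $\sum\|\beta_i\|^2\lesssim\tau\ln^4k$. By the exponential martingale inequality, its absolute value exceeds $\tau^{1/4}$ with negligible probability under both laws. This gives (3.12).

3.4.4. *Probability of a visit during a long block.*

LEMMA 8. *Uniformly over Borel sets $A\subset A_\tau$ with $C:=C_{s_k}(A)\le k^{\rho-1}$, and over integers $L\in[k^{1-2\rho},4k^{1-2\rho}]$,*

$$P_k\big(Z_j\in A\text{ for some }k+m<j\le k+L\big)=(1+O(\tau^{1/4}))\frac{LC}{g_k}+O(k^{-2}).$$

PROOF. We omit negligible terms. Let $N=\lceil L/m\rceil$. For $1\le i\le N$, let $H_i$ be the event that $A$ is visited during $(k+im,k+(i+1)m]$. The event of the lemma contains $\bigcup_{i\le N-2}H_i$ and is contained in $\bigcup_{i\le N-1}H_i$.

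Apply (3.12) at time $j=k+(i-1)m$ to $H_i$ or to $H_i\cup H_{i+1}$, and put $m'=m$ or $2m$ accordingly. Proposition 6 applies with $s=s_k$, $\beta=O(k^{-2\rho})$ and $\kappa\le k^{-3\rho}$. As $m'C\ge\tau\kappa$, it gives

$$\int\psi=(1+O(\tau))\,m'C,\qquad\sup\psi\lesssim\tau^{-d/2}mC.$$

The second bound holds because the first $m$ steps have total variance at least $\tau/2$. Consequently,

$$P_k(H_i)\lesssim\tau^{-d/2}mC,\qquad P_k(H_i\cap H_{i'})\lesssim\tau^{-d}(mC)^2\quad(i'\ge i+2).\tag{3.13}$$

By Gaussian tail bounds, the integral of $\psi$ over the points at distance more than $\tau^{1/4}$ from $A$ is negligible. At the other points, $V\lesssim\tau^{1/2}$. With (3.9), this shows that $\pi_j(\psi)=(1+O(\tau^{1/4}))m'C/g_k$.

When $(i-1)m>\ell$, (3.11) allows us to replace $E_k\psi(Z_j)$ by $\pi_j(\psi)$, with an error $O(k^{-\rho}\tau^{-d/2}mC)=O(\tau mC)$. Using both values of $m'$, we obtain for these $i$

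$$P_k(H_i)=(1+O(\tau^{1/4}))\frac{mC}{g_k},\qquad P_k(H_i\cap H_{i+1})\lesssim\tau^{1/4}\frac{mC}{g_k}.$$

By (3.13), the other indices contribute $O(\ell\tau^{-d/2}C)=O(\tau LC)$, and the nonadjacent pairs contribute $O(\tau^{-d}L^2C^2)=O(\tau LC)$. Bonferroni's inequalities complete the proof. □

3.4.5. *End of the proof.* Let $A\subset A_{n^{-\chi}}$, and suppose first that $\lambda_n(A)\le\ln n$. Put $k_0=\lceil n^\chi\rceil$. By (3.7), $C_{s_n}(A)\lesssim(\ln n)/n$. By (3.2), $C_{s_k}(A)\lesssim(\ln^2n)/k$ for $k\le n$. So Lemma 8 applies at every $k\in[k_0,n]$.

Moreover, $|A|\le n^{-4\rho}$ by (3.1). Since $Z_j$ has density $O(j^{d/2})$, the probability of a visit up to time $2k_0$ is $O(k_0^{1+d/2}|A|)=O(n^{-\rho})$. The same bound holds for $\lambda_{k_0}(A)$.

Choose $k_0<k_1<\dots<k_r=n$ with $k_i^{1-2\rho}\le k_{i+1}-k_i\le3k_i^{1-2\rho}$. Put

$$p_i=\lambda_{k_{i+1}}(A)-\lambda_{k_i}(A),\qquad\delta_n=k_0^{-\chi/4},$$

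and note that $p_i\le\delta_n$. Let $\Omega_i$ and $\Omega_i'$ be the events of a visit during

$$(k_i+m(k_i),\,k_{i+1}]\qquad\text{and}\qquad(k_i+m(k_i),\,k_{i+1}+m(k_{i+1})],$$

respectively. By Lemma 8 and (3.9), on $\{V(Z_{k_i})\le\ln^2k_i\}$ each has conditional probability $(1+O(\delta_n))p_i+O(k_i^{-2})$ given the past up to time $k_i$. With (3.10), the numbers $x_i=P(\bigcap_{i'<i}\Omega_{i'}^c)$ therefore satisfy

$$x_{i+1}=e^{-p_i}x_i+O(\delta_np_i+k_i^{-2}),\qquad P(\Omega_i'\setminus\Omega_i)\lesssim\delta_np_i+k_i^{-2}.$$

These errors add up to $O(\delta_n\ln n)$. The longer intervals cover $(2k_0,n]$, so (2.1) follows for any $\delta<\chi^2/4$.

Suppose now that $\lambda_n(A)>\ln n$. By (3.1) and subadditivity, $t\mapsto\lambda_n(A\cap\{x_1\le t\})$ is continuous. Hence $A$ has a subset on which $\lambda_n=\ln n$, and both main terms in (2.1) are $O(n^{-\delta})$.

Finally, $\lambda_n(A_{n^{-\chi}})\gtrsim ns_nn^{-\chi d/2}\ge n^\rho$. By monotonicity, the assertion on $M_n$ extends to $\varepsilon>n^{-\chi}$. □

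3.5. *Proof of Corollary 2.* Let $A=A_{xb_n}$, so that $|A|\sim x^\eta g_n/n$. Choose $\alpha<p<\min(1,2/d)$. Then $|A|^p/s_n\to0$, and (3.1), (3.2), (3.4) and (3.5) give $C_{s_k}(A)\sim|A|$ uniformly in $k\le n$. By (3.8), $\lambda_n(A)\to x^\eta$, and Theorem 1 applies. □

3.6. *Proof of Theorem 3.*

3.6.1. *Subanalytic tools.* "Subanalytic" means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. By (A4), the family $(A_\varepsilon)_{\varepsilon\le\varepsilon_0}$ is subanalytic for small $\varepsilon_0$. We use the following known facts.

(S1) In a subanalytic family, the number of connected components is bounded. A subanalytic set with empty interior has measure zero. A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$ [22].

(S2) Preparation theorem [14]. The domain of a positive subanalytic function $f(\varepsilon,s)$ splits into finitely many subanalytic cells, on each of which $f\asymp a(\varepsilon)|s-b(\varepsilon)|^q$, with $a,b$ subanalytic and $q$ rational.

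(S3) The volume of the fibers of a bounded subanalytic family is a polynomial in finitely many subanalytic functions of the parameter and their logarithms [2]. By (S1), for a single parameter $\varepsilon\to0$, this volume is eventually zero or equivalent to $c\,\varepsilon^p\ln^m(1/\varepsilon)$, with $c>0$, $p$ rational and $m$ a nonnegative integer.

(S4) The structure $\mathbb R_{\rm an,exp}$ is o-minimal [22]. In particular, a bounded function of one variable that is definable in it has one-sided limits, and any definable function of one variable has finitely many discontinuities.

By analyticity, $|\operatorname{Argmin}V|=0$. So (S3) gives $|A_\varepsilon|\sim c_0\varepsilon^\eta\ln^{m_0}(1/\varepsilon)$ with $\eta>0$, and $g$ varies regularly with exponent $-\eta$.

Integrals of subanalytic functions need not be subanalytic, so we use a substitute. Let $f(z,y)\ge0$ be bounded and subanalytic, with $y$ in a fixed cube of $\mathbb R^k$, and let $J(z)=\int f(z,y)dy$. Then there is a subanalytic function $J^*\geq 0$ such that

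$$J^*\le J\lesssim J^*(1+|\ln J|)^k,\tag{3.14}$$

the last bound being understood where $J>0$.

To see this, normalize $f$ and the coordinates of $y$ to lie in $[0,1]$. For $k=1$, take $J^*=\sup_tt\,|\{y:f(z,y)>t\}|$. It is subanalytic, because these sets are unions of boundedly many intervals. Moreover,

$$J^*\le J\le\int_0^1\min(1,J^*/t)\,dt=\phi(J^*),\qquad\phi(x)=x(1-\ln x).$$

The function $\phi$ is increasing and concave on $[0,1]$. Treating one variable at a time and using Jensen's inequality, we get $J^*\le J\le\phi^{\circ k}(J^*)\le J^*(1-\ln J^*)^k$. This implies (3.14).

3.6.2. *Thin and thick points.* Let $a_I^*(\varepsilon,y)$ be the substitute for the area $|A_\varepsilon^{I,y}|$. For $t\le1/2$, call $x\in A_\varepsilon$ *$t$-thin* if $a_I^*(\varepsilon,\mathrm{pr}_Ix)\le t$ for some $I$. Let $N(\varepsilon,t)$ be the volume of the set of $t$-thin points.

By (3.14), each $t$-thin point lies in a section of area $O(t\ln^2(1/t))$. The definition of $F_t$ and Proposition 7(ii) give

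$$N(\varepsilon,t)\lesssim\ln^2(1/t)\,F_t(A_\varepsilon),\tag{3.15}$$

$$N(\varepsilon,t)\le\Big[1+O\Big(\frac ts\ln^2\frac1t\,\ln\frac1s\Big)\Big]C_s(A_\varepsilon).\tag{3.16}$$

Let $B$ be the interior of the set of the remaining points of $A_\varepsilon$. By (S1), it differs from that set by a null set, and its sections have a number of components bounded independently of $\varepsilon$ and $t$. Also $t\sum_I|\mathrm{pr}_IB|\le F_t(A_\varepsilon)$. By (3.1) and Proposition 7(iii),

$$C_s(A_\varepsilon)\le N(\varepsilon,t)+O\big((s/t)F_t(A_\varepsilon)\big).\tag{3.17}$$

Taking $t=s$, and using (3.15) and Proposition 7(i), we obtain the estimate announced in Section 1.2:

$$\frac{F_s(A_\varepsilon)}{\ln(1/s)}\lesssim C_s(A_\varepsilon)\lesssim\ln^2(1/s)\,F_s(A_\varepsilon).\tag{3.18}$$

3.6.3. *The exponent.* We have $s\varepsilon^{d/2}\lesssim s|A_\varepsilon|\lesssim F_s(A_\varepsilon)\lesssim|A_\varepsilon|$. For a small constant $c$, the sections of area below $cs\varepsilon^{d/2}$ thus contribute at most half of $F_s(A_\varepsilon)$. Apply (3.14) to the other sections, and then to the integral of $\sum_I\min\{s,a_I^*\}$. This gives a subanalytic function $F^*$ with

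$$F^*(\varepsilon,s)\le F_s(A_\varepsilon)\lesssim F^*(\varepsilon,s)\ln^d\frac1{s\varepsilon}.$$

Apply (S2) to $F^*$. Remove from $(0,\infty)$ the finitely many leading Puiseux exponents of the cell boundaries and of the functions $b$. For $u$ in one of the remaining intervals, the curve $s=\varepsilon^u$ eventually stays in one cell, and one term of $s-b(\varepsilon)$ dominates the other. Hence there are rationals $p,q$, depending on the interval, such that

$$\varepsilon^{p+qu}\lesssim F_{\varepsilon^u}(A_\varepsilon)\lesssim\varepsilon^{p+qu}\ln^d(1/\varepsilon)\tag{3.19}$$

as $\varepsilon\to0$, locally uniformly in $u$.

Since $F_s$ also satisfies (3.2), the functions $u\mapsto\ln F_{\varepsilon^u}(A_\varepsilon)/\ln\varepsilon$ are nondecreasing and 1-Lipschitz. They therefore converge locally uniformly on $(0,\infty)$ to a continuous piecewise affine function $\Phi$. Its slopes lie in $[0,1]$, and $\eta\le\Phi(u)\le\eta+u$.

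Put $\Psi(t)=t\Phi(\alpha/t)$. Then $F_{n^{-\alpha}}(A_{n^{-t}})=n^{-\Psi(t)+o(1)}$, so $\Psi$ is nondecreasing. It is continuous and lies between $\eta t$ and $\eta t+\alpha$. On each piece it equals $pt+q\alpha$, so it can be constant only at a level $q\alpha<1$. Thus $\Psi(t)=1$ has a unique root $\vartheta(\alpha)$.

Since $\Psi$ is jointly continuous in $(t,\alpha)$ and nondecreasing in $\alpha$, this root is continuous and nonincreasing. Its graph lies in the finitely many lines $pt+q\alpha=1$, so it has finitely many affine pieces. By (3.4), (3.5) and (3.18), $\Phi(u)=\eta$ for $u<2\eta/d$. Hence $\vartheta=1/\eta$ on $(0,2/d]$.

Finally, (3.7) and (3.18) give $\lambda_n(A_{n^{-t}})=n^{1-\Psi(t)+o(1)}$. By Theorem 1, for $t<\vartheta(\alpha)<t'$, the probabilities of $\{M_n>n^{-t}\}$ and $\{M_n\le n^{-t'}\}$ decay like a power of $n$. The Borel–Cantelli lemma along $n=2^j$ and the monotonicity of $M_n$ give the almost sure limit. □

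3.7. *Proof of Theorem 4.* Fix an interval $J$ on which (3.19) holds with $q=0$, and write $l=\ln(1/\varepsilon)$.

*Step 1 (The capacity is the volume of the thin points).* Let $s=\varepsilon^u$, with $u$ in a compact subset of $J$. By (3.18) and (3.19),

$$\varepsilon^pl^{-1}\lesssim C_s(A_\varepsilon)\lesssim\varepsilon^pl^{d+2}.$$

For $t=sl^{d+2}$, the last term of (3.17) is $O(\varepsilon^pl^{-2})=o(C_s(A_\varepsilon))$. For $t=sl^{-d-2}$, the bracket in (3.16) tends to $1$. Therefore

$$(1-o(1))\,N(\varepsilon,sl^{-d-2})\le C_s(A_\varepsilon)\le(1+o(1))\,N(\varepsilon,sl^{d+2}).\tag{3.20}$$

Since $N$ is nondecreasing in $t$, it follows that $l^{-1}\lesssim\varepsilon^{-p}N(\varepsilon,\varepsilon^u)\lesssim l^{d+2}$ for every $u\in J$.

*Step 2 (Asymptotics of this volume).* For rational $u\in J$, (S3) now gives

$$N(\varepsilon,\varepsilon^u)\sim c(u)\varepsilon^pl^{m(u)},\qquad c(u)>0,\quad m(u)\in\{0,\dots,d+2\}.$$

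The function $m(u)$ is nonincreasing. After removing finitely many points of $J$, it equals a constant $m$ on each remaining interval.

By (S3), $N(\varepsilon,\varepsilon^u)/(\varepsilon^pl^m)$ is definable in $\mathbb R_{\rm an,exp}$ as a function of $(\varepsilon,u)$. By (S4) and monotonicity in $u$, it has a limit $c(u)\in(0,\infty)$ for every real $u$ in such an interval. This limit is definable, so it has finitely many discontinuities, which we also remove. At every remaining $u$, (3.20) and monotonicity yield

$$C_s(A_\varepsilon)\sim N(\varepsilon,s)\sim c(u)\varepsilon^pl^m\qquad\text{as }\varepsilon\to0,\ \frac{\ln s}{\ln\varepsilon}\to u.\tag{3.21}$$

*Step 3 (Conclusion).* If $\vartheta$ is constant near $\alpha$, then $\Phi$ equals $p=1/\vartheta(\alpha)$ near $u=\alpha p$. Outside finitely many $\alpha$, (3.21) applies to

$$\varepsilon=x\big[n(\ln n)^m/g_n\big]^{-\vartheta(\alpha)},\qquad s=s_{\lceil\beta n\rceil}\quad(0<\beta\le1).$$

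By (3.8), $\lambda_n(A_\varepsilon)\to c(u)\vartheta(\alpha)^mx^p$. Theorem 1 gives (i).

For (ii), put $u=\alpha\eta$. By (3.14), for small $\varepsilon$, the volume described in the statement lies between $N(\varepsilon,\varepsilon^ul^{-3})$ and $N(\varepsilon,\varepsilon^u)$.

If $\Phi(u)>\eta$, this volume is $o(|A_\varepsilon|)$ by (3.15), and $\lambda_n(A_{xb_n})\to0$ by (3.7) and (3.18). So (2.2) holds with $\Theta(\alpha)=0$.

If $\Phi(u)=\eta$, then (3.21) holds with $p=\eta$, except for finitely many $u$. The share of the volume and the ratio $C_s(A_\varepsilon)/|A_\varepsilon|$ then have the same limit

$$\Theta(\alpha)=\lim_{\varepsilon\to0}\frac{c(u)}{c_0}\,l^{m-m_0}\in[0,1].$$

By (3.8), $\lambda_n(A_{xb_n})\to\Theta(\alpha)x^\eta$. □

3.8. *Proof of Theorem 5.* We keep the notation $l=\ln(1/\varepsilon)$.

3.8.1. *Proof of* (i). The box $B_w=\prod_i[-\varepsilon^{w_i},\varepsilon^{w_i}]$ satisfies

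$$F_s(B_w)\asymp\min\{\varepsilon^{\Sigma(w)},s\varepsilon^{\Sigma'(w)}\}.$$

For a large constant $K$, the set $A_\varepsilon$ contains $z+K^{-1}B_w$ whenever $w\in\mathscr W_z$.

Conversely, fix a large $R$ and let $z+x\in A_\varepsilon$ be near the minimizer $z$. The points with some $|x_i|\le\varepsilon^R$ have total volume $O(\varepsilon^R)$. For any other point, let $\varepsilon^{w_i}$ be the largest power of $2$ not exceeding $|x_i|/K$. Then $w\in\mathscr W_z$ and $x\in2KB_w$, and only $O(l^d)$ vectors $w$ occur.

Since $F_s$ is increasing and subadditive,

$$\Phi(u)=\min_z\min_{w\in\mathscr W_z}\max\{\Sigma(w),u+\Sigma'(w)\}.$$

Thus $\Psi(t)\le1$ if and only if some such $w$ satisfies $t\Sigma(w)\le1$ and $t\Sigma'(w)\le1-\alpha$. This is the stated formula.

3.8.2. *Proof of* (ii). Small balls $U_1,U_2$ around $z_1,z_2$ contribute amounts of order $a^{-3/4}$ and $a^{-9/8}$ to $g(a)$. So $\pi_n$ concentrates at $z_1$. By (3.10) and (3.11) with $k=\lceil n/2\rceil$, $Z_n\to z_1$ in probability.

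For $\alpha>7/9$, part (i) gives $\vartheta(\alpha)=\min\{8/9,8(1-\alpha)\}>4(1-\alpha)$. Choose $t$ with $4(1-\alpha)<t<\vartheta(\alpha)$, and note that $t>\chi$. By (3.3) and (3.7),

$$\lambda_n(A_{n^{-t}}\cap U_1)\le n^{1-\alpha-t/4+o(1)}.$$

Apply (2.1) and the Borel–Cantelli lemma along powers of $2$. Almost surely, for large $n$, those of $Z_1,\dots,Z_n$ that lie in $U_1$ all satisfy $V>(2n)^{-t}$. Since $M_n=n^{-\vartheta(\alpha)+o(1)}$, the best iterate eventually lies outside $U_1$. It therefore converges to $z_2$.

3.8.3. *Proof of* (iii). Cover $\operatorname{Argmin}V$ by the interiors of finitely many bi-Lipschitz analytic charts $\varphi\colon[-1,1]^d\to\mathbb R^d$ in which $V\circ\varphi$ is a constant multiple of $(y_1\cdots y_k)^2$. Take a continuous partition of unity subordinate to this cover.

*Step 1 (Distribution of the volume).* In the variables $t_i=-\ln|y_i|$, $i\le k$, Lebesgue measure on $\varphi^{-1}(A_\varepsilon)$ has density proportional to $e^{-\sum t_i}$ on $\{t\ge0:\sum t_i\ge l/2+\text{const}\}$. Its mass is equivalent to a constant times $\varepsilon^{1/2}l^{k-1}$. Hence $\eta=1/2$, and only the charts with $k=r$ contribute to the leading order.

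In these charts, under the normalized measure, $(2t_i/l)_{i\le r}$ converges in law to the uniform distribution on the simplex. This is the law of the pieces of the broken stick. The Jacobian and the partition of unity do not change this limit, because $y_1,\dots,y_r$ tend to $0$ in probability and are independent of the other coordinates.

*Step 2 (Thin and thick boxes).* Cut each chart into the dyadic boxes $\prod_i\{2^{-j_i-1}<\pm y_i\le2^{-j_i}\}$. Discard those with a side shorter than $\varepsilon$, whose total volume is $O(\varepsilon)$. There remain $O(l^d)$ boxes $B$ such that $\varphi(B)$ meets $A_\varepsilon$, and each satisfies $\varphi(B)\subset A_{4^d\varepsilon}$.

Let $a(B)$ be the product of the two shortest sides of $B$. Then

$$C_s(\varphi(B))\lesssim s|B|/a(B),\qquad T_t1_{\varphi(B)}\lesssim a(B)/t.\tag{3.22}$$

For the first bound, cover $B$ by cubes whose side is the second shortest side of $B$, and use (3.3). For the second, let $\varphi(y_0)$ be a point of $\varphi(\overline B)$ nearest to $x$. Then $\|x-\varphi(y)\|\gtrsim\|y-y_0\|$ on $B$, and it remains to integrate a Gaussian density over $B$.

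Let $s=\varepsilon^{\alpha/2+o(1)}$ and fix $\beta>0$. Let $A^-$ be the part of $A_\varepsilon$ covered by images of boxes with $a(B)\le\varepsilon^{(\alpha+\beta)/2}$. Let $A^+$ be the part covered by images of boxes with $a(B)\ge\varepsilon^{(\alpha-\beta)/2}$. By (3.22), (3.4) and (3.6), $C_s(A^-)\ge(1-o(1))|A^-|$ and $C_s(A^+)=o(|A_\varepsilon|)$. Hence

$$\frac{|A^-|}{|A_\varepsilon|}-o(1)\le\frac{C_s(A_\varepsilon)}{|A_\varepsilon|}\le1-\frac{|A^+|}{|A_\varepsilon|}+o(1).$$

By Step 1,

$$\liminf\frac{|A^-|}{|A_\varepsilon|}\ge P(D>\alpha+\beta),\qquad\liminf\frac{|A^+|}{|A_\varepsilon|}\ge P(D<\alpha-\beta).$$

Since $P(D=\alpha)=0$, letting $\beta\to0$ gives $C_s(A_\varepsilon)/|A_\varepsilon|\to P(D>\alpha)$. We apply this to $\varepsilon=xb_n=n^{-2+o(1)}$ and conclude by (3.8) and Theorem 1. □
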